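# The Optimal Sample Complexity of Cancer Pathway Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mutations in the genes of a cancer pathway tend to be mutually exclusive, and this pattern is used to search for pathways in sequencing data. Vandin, Raphael, and Upfal (2016) asked how many samples the search requires. For a pathway of $k$ genes among $n$, they gave a lower bound of order $k\ln(n/k)$ and an upper bound of order $k\ln(n/k)/\varepsilon^2$, where $\varepsilon$ is the gap in exclusivity between the pathway and other gene sets. Since $\varepsilon$ can be $1/k$ or smaller, these bounds can be far apart.

We determine the minimax sample complexity. Let $f$ be the probability that a sample has exactly one mutation in the pathway, and let $\delta$ be the error probability. For every fixed $f\in(1/2,1)$ the answer is $\Theta(\ln(n/\delta)/\varepsilon)$, which saves a factor of about $k/\varepsilon$. We also find the dependence on $f$ near $1/2$ and near $1$, and the exact leading constant in two asymptotic regimes. Finally, we reduce the number of samples needed in polynomial time.

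**Key words:** cancer pathways, mutual exclusivity, minimax sample complexity, sharp thresholds.

## 1. INTRODUCTION

Tumors of the same type often carry mutations in different genes, because a pathway can be disrupted through any one of its members. One mutation per pathway usually suffices, so these mutations are close to *mutually exclusive* (Yeang et al., 2008). Exclusivity underlies combinatorial methods for finding pathways *de novo* (Vandin et al., 2012a,b) and several significance tests (Leiserson et al., 2015; Canisius et al., 2016).

Vandin et al. (2016) studied the number of samples needed to recover a whole pathway. Their Corollary 1 selects the $k$ genes that most often carry exactly one mutation (the *best XOR*), and its proof uses
$$m=\frac{4\ln\binom nk}{\varepsilon^2}\ \text{ samples},\qquad \varepsilon=f^*+2p^*\left(f-f^*-\tfrac12\right).\tag{1}$$
Here $f^*\le 1/k$ is the smallest contribution of a pathway gene to $f$, and $p^*$ is the smallest passenger mutation probability. Their lower bound, proved for bounded $k$, shows that spurious XORs appear with $o(k\ln(n/k))$ samples. It matches (1) only for constant $\varepsilon$, and they left the dependence on $f$ and on the passenger probabilities to later work. To our knowledge these bounds have not been improved.

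Sharp thresholds are known for group testing and other support recovery problems in which a response is observed through a known channel (Atia and Saligrama, 2012; Scarlett and Cevher, 2017; Coja-Oghlan et al., 2022). We borrow from this literature the grouping of wrong answers by their overlap with the truth, and the converse method of Verdú and Han (1994). Correlation detection (Arias-Castro et al., 2015) and planted hypergraph matchings (Adomaityte et al., 2022; Villani and Yang, 2026) are also related. These results do not cover the pathway problem, where both the joint law of the hidden genes and the passenger probabilities are unknown.

### 1.1. Contributions

We first observe that the pathway is not identifiable without a margin condition, which the proof of (1) uses implicitly. We assume a weaker form of it: deleting one pathway gene lowers the probability of exclusivity by at least $\eta$. The setting of (1) is $\eta=f^*$, and we define $\varepsilon$ with $\eta$ in place of $f^*$.

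Our main result (Theorem 6) is that the minimax sample complexity is
$$\Theta\left(\frac1{f-1/2}\,\min\left\{\frac{\ln(n/\delta)}{\varepsilon},\ \ \frac{\ln(k/\delta)}{\eta}+\frac{\ln n}{\eta\ln\frac{e}{1-f+k\eta}}\right\}\right),\tag{2}$$
with absolute constants. When $f<3/4$, the lower bound in (2) assumes $k\eta\le1/4$ and $p^*\le1/4$. For fixed $f\in(1/2,1)$ the complexity is $\Theta(\ln(n/\delta)/\varepsilon)$, without these two restrictions. For example, if the pathway is never mutated twice and all genes have frequency $f/k$, then (1) has order $k^3\ln(n/k)$ while our bound has order $k\ln n$.

The upper bound comes from a new estimator, which asks every gene of a candidate set to show dependence on the remaining genes. These tests share the same data. We prove that the probability that $j$ passengers all pass them nevertheless decays exponentially in $j$.

We then find leading constants. For fixed $f\in(1/2,1)$, if $k=n^{o(1)}$, $k\varepsilon\to0$ and $p^*\le\eta/(2f-1)$, the minimax sample complexity is
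$$(1+o(1))\,\frac{\ln n}{\eta\,\ln\frac f{1-f}}.$$
Theorem 7 also covers larger $p^*$, and Theorem 8 gives the threshold for every fixed pathway distribution.

These estimators search over gene sets, as the best XOR does. In the narrower model for which Vandin et al. (2016) gave a polynomial time algorithm, we give one that saves a factor of up to $k$ in samples.

## 2. METHODS AND ALGORITHMS

### 2.1. Model

Let $\mathcal G$ be a set of $n$ genes, and let $\mathcal P\subset\mathcal G$ be a pathway of $k$ genes, with $2\le k\le n/2$. A sample is a random vector $x\in\{0,1\}^{\mathcal G}$. Its restriction to $\mathcal P$ has an arbitrary law $\mu$. Each *passenger* $g\notin\mathcal P$ is mutated with probability $p_g$, independently of all other genes.

For $C\subseteq\mathcal G$, let $N_C=\sum_{g\in C}x_g$ and let $\phi(C)=\Pr[N_C=1]$ be its XOR probability. Put $f=\phi(\mathcal P)$ and $f^*=\min_{g\in\mathcal P}\Pr[x_g=1,N_{\mathcal P}=1]$. The pathway is *strictly exclusive* if $N_{\mathcal P}\le1$ always.

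An algorithm receives $m$ independent samples and must output $\mathcal P$ with probability at least $1-\delta$, where $0<\delta\le1/100$. A hat denotes a quantity computed from the empirical distribution. We use the standard Chernoff, Hoeffding, and Bernstein inequalities throughout (Boucheron et al., 2013).

The conditions $p_g<1/2$ and $f-f^*>1/2$ of Vandin et al. (2016) do not by themselves determine $\mathcal P$. Let genes 1 and 2 be strictly exclusive, each with frequency $0.45$, and let all other genes be independent with frequency $0.1$. Then every set $\{1,2,g\}$ is a valid pathway, with $f=0.82$ and $f^*=0.01$. The proof of their Theorem 2 uses the further property that all proper subsets of $\mathcal P$ have XOR probability at most $f-f^*$. We need this only for single deletions, and we allow a general margin.

**Definition 1.** *Let $1/2<f\le1$, $\gamma=f-1/2$, $0<\eta\le\min\{\gamma,f/k\}$ and $0\le p^*\le1/2$. The class $\mathcal M$ consists of the instances with passenger probabilities in $[p^*,1/2]$, with $\phi(\mathcal P)=f$, and with $\phi(\mathcal P\setminus g)\le f-\eta$ for all $g\in\mathcal P$. The minimax sample complexity $m^*$ is the least $m$ for which some algorithm has error at most $\delta$ on all of $\mathcal M$.*

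We write
$$\varepsilon=(1-2p^*)\eta+2p^*\gamma,\qquad \beta=1-f+k\eta,$$
$$m_1=\frac{\ln(n/\delta)}\varepsilon,\qquad m_2=\frac{\ln(k/\delta)}\eta+\frac{\ln n}{\eta\ln(e/\beta)}.$$
For $\eta=f^*$ this is the $\varepsilon$ of (1). Note that $\beta\le1$ and
$$\max\{\eta,\,2p^*\gamma\}\le\varepsilon\le\gamma.\tag{3}$$

We also consider the *driver model* of Vandin et al. (2016, section 2.5). Each sample has at most one driver mutation, which falls in $g\in\mathcal P$ with probability $\alpha_g>0$. Every gene also receives an independent background mutation with probability $p_g$, and we assume $p_g\le\min\{\alpha_g,1/2\}$ for $g\in\mathcal P$. Put $\alpha_S=\sum_{g\in S}\alpha_g$, $\alpha=\alpha_{\mathcal P}\le1$ and $\alpha^*=\min_g\alpha_g$. No margin is assumed in this model.

### 2.2. Upper bounds on the sample size

For a set $C$ and a gene $g\in C$, define four events by the following table.

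| | $N_{C\setminus g}=0$ | $N_{C\setminus g}=1$ |
|---|---|---|
| $x_g=1$ | $A_g$ | $D_g$ |
| $x_g=0$ | $Z$ | $B_g$ |

Let $a_g,d_g,z,b_g$ be their probabilities, and let $w=\Pr[N_C\le1]$. Let $I$ be a known closed interval containing all passenger probabilities. The choice $I=[0,1]$ is always allowed.

**Definition 2.** *The signal of a nonempty set $C$ is $\Delta(C)=w\cdot\min_{g\in C}\min_{p\in I}H_g(p)$, where*
$$H_g(p)=\Big(\sqrt{(1-p)a_g}-\sqrt{pz}\Big)^2+\Big(\sqrt{(1-p)d_g}-\sqrt{pb_g}\Big)^2 .$$

A passenger $g$ is independent of $N_{C\setminus g}$, so $H_g(p_g)=0$. Put $L=\ln(27n^2/\delta)$.

> **Algorithm 1.** Return a largest set $C\subseteq\mathcal G$ with $\hat\Delta(C)\ge48L/m$.

The algorithm does not use $k$, $f$, or $\eta$. To analyze it, for an event $E$ let
$$\operatorname{dev}(E)=\Big(\sqrt{\widehat{\Pr}[E]}-\sqrt{\Pr[E]}\Big)^2.$$
The first lemma bounds simultaneous deviations of events with limited overlap. Its convexity step is familiar from concentration bounds for partly dependent variables (Janson, 2004).

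**Lemma 1.** *Let $E_1,\dots,E_j$ be events, not necessarily distinct, and let $\theta_i\ge0$ satisfy $\sum_i\theta_i\mathbf 1_{E_i}\le1$ pointwise. For all $t_1,\dots,t_j>0$,*
$$\Pr[\operatorname{dev}(E_i)\ge t_i\text{ for all }i]\le2^j\exp\Big(-m\sum_i\theta_it_i\Big).$$

**Proof.** By continuity of the bound, it suffices to treat the strict inequalities $\operatorname{dev}(E_i)>t_i$. Let $y_i=\Pr[E_i]$. We may assume $y_i>0$, since otherwise $\operatorname{dev}(E_i)=0$ almost surely.

Fix the signs $\sigma_i$ of $\hat y_i-y_i$, and put $v_i=\sqrt{y_i}+\sigma_i\sqrt{t_i}$. If the event can occur with these signs, then $v_i>0$. Let $s_i=1-\sqrt{y_i}/v_i<1$. On the event,
$$s_i\hat y_i\ge s_iv_i^2=t_i+\frac{y_is_i}{1-s_i}.$$
By convexity of the exponential and the inequality $e^s-1\le s/(1-s)$,
$$\mathbf E\exp\Big(\sum_i\theta_is_i\mathbf 1_{E_i}\Big)\le1+\sum_i\theta_iy_i(e^{s_i}-1)\le\exp\Big(\sum_i\frac{\theta_iy_is_i}{1-s_i}\Big).$$
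Apply Markov's inequality to $\exp(m\sum_i\theta_is_i\hat y_i)$, and sum over the $2^j$ choices of signs. ■

**Lemma 2.** *If $C$ contains exactly $j\ge1$ passengers, then $\Pr[\hat\Delta(C)\ge\tau]\le(9e^{-m\tau/48})^j$ for every $\tau>0$.*

**Proof.** Let $J=C\setminus\mathcal P$ and $u=2+\sum_{g\in J}p_g$. A sample lies in at most two of the events $A_g,D_g$ with $g\in J$. We split the event $\hat\Delta(C)\ge\tau$ in two.

*Case $\hat w\le6/u$.* For each $g\in J$, the identity $H_g(p_g)=0$ gives
$$\frac{\tau u}6\le\hat H_g(p_g)\le2\operatorname{dev}(A_g)+2\operatorname{dev}(D_g)+2p_g\operatorname{dev}(Z)+2p_g\operatorname{dev}(B_g).$$
One of the four terms is therefore at least $\tau u/24$. Fix one such term for each $g$, in one of $4^j$ ways. Give its event the weight $1/u$ if it is $A_g$ or $D_g$, and the weight $p_g/u$ otherwise. These weights satisfy the condition of Lemma 1, and each weighted deviation is at least $\tau/48$. This case has probability at most $8^je^{-mj\tau/48}$.

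*Case $\hat w>6/u$.* Here $u>6$. Since $\sum_{g\in J}\hat H_g(p_g)\le\sum_{g\in J}(\hat a_g+\hat d_g+p_g)\le u$, we have
$$\hat w\ge v:=\max\{6,j\tau\}/u.$$
On the other hand, $w\le\Pr[N_J\le1]\le2\,\mathbf E\,2^{-N_J}\le2e^{1-u/2}$. Using $u/3\le e^{u/8}$ and $u>6$,
$$ew/v\le(u/3)e^{2-u/2}\le e^{2-3u/8}\le e^{-u/24}.$$
The Chernoff bound gives $\Pr[\hat w\ge v]\le(ew/v)^{mv}\le e^{-mj\tau/24}$.

Adding the two cases proves the lemma. ■

**Theorem 1.** *For every pathway law with $\Delta(\mathcal P)>0$, Algorithm 1 returns $\mathcal P$ with probability at least $1-\delta$ when*
$$m\ge\frac{100\ln(27n^2/\delta)}{\Delta(\mathcal P)}.$$

**Proof.** A set $C\ne\mathcal P$ with $|C|\ge k$ has some number $j\ge1$ of passengers, and it omits at most $j$ pathway genes. For each $j$ there are at most $(n-k)^j(k+1)^j\le n^{2j}$ such sets. By Lemma 2, the probability that any of them reaches the threshold is at most $\sum_{j\ge1}(9n^2e^{-L})^j\le\delta/2$.

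It remains to show that $\mathcal P$ reaches the threshold. Let $r=\sqrt{L/m}$. The signal of $\mathcal P$ involves $3k+2$ events. By Lemma 1 with $j=1$, all their deviations are at most $r^2$, except with probability $2(3k+2)e^{-L}\le\delta/2$. In that case
$$\sqrt{\hat w}\ge\sqrt w-r,\qquad\sqrt{\hat H_g(p)}\ge\sqrt{H_g(p)}-2r\quad\text{for all }g,p.$$
Since $\hat w\le1$ and $H_g(p)\le1$, we get $\sqrt{\hat\Delta(\mathcal P)}\ge\sqrt{\Delta(\mathcal P)}-3r\ge7r$. Hence $\hat\Delta(\mathcal P)\ge49L/m$. ■

We now bound the signal in the two models.

**Theorem 2.** *(a) With $I=[p^*,1/2]$, every instance of $\mathcal M$ has $\Delta(\mathcal P)\ge\varepsilon\gamma/8$.*

*(b) With $I=[0,1]$, every instance of the driver model has $\Delta(\mathcal P)\ge\alpha\alpha^*/2048$.*

**Proof.** Fix $g\in\mathcal P$ and drop it from the notation $a_g,b_g,d_g,H_g$.

(a) Replacing $g$ by a passenger of probability $p$ lowers the XOR probability of $\mathcal P$ by
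$$R(p)=(1-p)(a-d)+p(b-z).$$
This function is affine. We have $R(0)\ge\eta$ by the margin condition, and $R(1/2)\ge\gamma$ because $a+b=f$ and $z+d\le1-f$. Thus $R(p^*)\ge\varepsilon$. By (3) and the bounds at $p^*$ and $1/2$, we have $R(p)\ge\max\{\varepsilon,2p\gamma\}$ throughout $I$.

Fix $p\in I$, and write $R=R(p)$ and $h=\sqrt{H(p)}$. Let $\mathbf s=\sqrt{1-p}\,(\sqrt a,\sqrt d)$ and $\mathbf t=\sqrt p\,(\sqrt z,\sqrt b)$. By Cauchy–Schwarz,
$$R=(s_1^2-t_1^2)-(s_2^2-t_2^2)\le\|\mathbf s-\mathbf t\|\,\|\mathbf s+\mathbf t\|\le h(h+2\sqrt p).$$
So $h\ge\sqrt{p+R}-\sqrt p\ge R/(2\sqrt{p+R})$. Since $p+R\le R/\gamma$, this gives $h^2\ge R\gamma/4\ge\varepsilon\gamma/4$. Finally, $w\ge f>1/2$.

(b) The matrix with rows $(\sqrt a,\sqrt z)$ and $(\sqrt d,\sqrt b)$ has norm at most 1, and $\sqrt{H(p)}$ is the length of the image of a unit vector under it. Hence $\sqrt{H(p)}$ is at least its least singular value, which is at least $|\sqrt{ab}-\sqrt{zd}|$.

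For $i\in\mathcal P$ put $u_i=\alpha_i/(1-p_i)$ and $v_i=p_i/(1-p_i)\le u_i$. Let $U$ and $V$ be their sums over $\mathcal P\setminus g$. Put $\bar\alpha=1-\alpha$ and $\rho=\prod_{i\in\mathcal P}(1-p_i)\ge4^{-\sum p_i}\ge1/4$. Then
$$z=\rho\bar\alpha,\quad a=\rho(u_g+\bar\alpha v_g),\quad b=\rho(U+\bar\alpha V),\quad d=\rho(u_gV+v_gU+\bar\alpha v_gV).$$
It follows that $ab-zd=\rho^2u_gU$ and $ab\le4\rho^2u_gU$. Therefore
$$H(p)\ge\frac{(ab-zd)^2}{4ab}\ge\frac{\alpha_g(\alpha-\alpha_g)}{256}\ge\frac{\alpha\alpha^*}{512}.$$
Finally, $w\ge\rho\ge1/4$. ■

**Corollary 1.** *Algorithm 1 identifies $\mathcal P$ from $m\ge800L/(\varepsilon\gamma)$ samples on $\mathcal M$, and from $O(\ln(n/\delta)/(\alpha\alpha^*))$ samples in the driver model.*

Part (a) used the margin only to obtain $R(p^*)\ge\varepsilon$. The first bound therefore holds on every instance that has the XOR gap asserted in Theorem 2 of Vandin et al. (2016). Since $\gamma\ge\varepsilon$, its order is never worse than that of (1) for fixed $\delta$.

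When $\beta$ is small, a further logarithmic factor can be saved. We use a second estimator, with parameters $y_0$, $\tau$, and $s,t\ge0$.

> **Algorithm 2.** Accept a set $C$ of $k$ genes if $\hat\phi(C)\ge y_0$ and $s\hat a_g-t\hat d_g\ge\tau$ for every $g\in C$. Return an accepted set.

There are at most $(kn)^j$ sets of size $k$ with $j$ passengers.

**Lemma 3.** *Suppose all passenger probabilities are at most $1/2$. Let $|C|=k$, $J=C\setminus\mathcal P$, $|J|=j\ge1$ and $\phi(C)\ge y>1/2$. Then $\phi(J)\le1/2$, and*
$$\Pr[C\text{ is accepted}]\le\exp\Big(-m\Big[j\tau+\phi(J)\big(1-(1-y)e^s-ye^{-t}\big)\Big]\Big).$$

**Proof.** We have $\phi(J)\le\Pr[N_J\text{ is odd}]=\frac12\big(1-\prod_{g\in J}(1-2p_g)\big)\le\frac12$. With $S=C\cap\mathcal P$, independence gives
$$\phi(C)\le\phi(S)+\phi(J)(1-2\phi(S))\le\max\{\phi(S),1/2\}.$$
So $\phi(S)\ge y$.

Let $W=\sum_{g\in J}(s\mathbf 1_{A_g}-t\mathbf 1_{D_g})$. It equals $s$ when $(N_J,N_S)=(1,0)$, equals $-t$ when $(N_J,N_S)=(1,1)$, and is at most 0 otherwise. Thus
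$$\mathbf Ee^W\le1+\phi(J)\big[(1-y)(e^s-1)-y(1-e^{-t})\big].$$
Acceptance forces the empirical mean of $W$ to be at least $j\tau$, and Markov's inequality finishes the proof. ■

**Theorem 3.** *If $\beta\le1/100$, then $m^*=O(m_2)$.*

**Proof.** Run Algorithm 2 with $y_0=1-2\beta$, $s=\frac14\ln(1/\beta)$, $t=s/2$ and $\tau=s\eta/4$. Put $y=1-\sqrt\beta$, and let $C$ have $j\ge1$ passengers.

If $\phi(C)\ge y$, then Lemma 3 bounds the acceptance probability by $e^{-mj\tau}$, because $1-\beta^{1/4}-\beta^{1/8}>0$. If $\phi(C)<y$, acceptance requires the number of samples with $N_C\ne1$ to be below half of its mean. This has probability at most $e^{-m\sqrt\beta/8}\le e^{-mj\tau}$, because $\sqrt\beta\ge\beta\ln(1/\beta)\ge k\eta\ln(1/\beta)$. Hence, when $m\ge\ln(3kn/\delta)/\tau$, a wrong set is accepted with probability at most $\delta/2$.

For $\mathcal P$, the first condition fails with probability at most $e^{-m\beta/3}$. For $g\in\mathcal P$ we have $a_g\ge d_g+\eta$. Except with probability $2e^{-m\eta/128}$, both $\hat a_g\ge7a_g/8$ and $\hat d_g\le5a_g/4$ hold, and then $s\hat a_g-t\hat d_g\ge\tau$. So $\mathcal P$ is rejected with probability at most $(2k+1)e^{-m\eta/128}$.

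Both error bounds are at most $\delta/2$ for some $m=O(m_2)$. ■

### 2.3. Lower bounds on the minimum sample size

The bounds in this section apply to all algorithms, including randomized ones. The first argument hides a single gene.

**Lemma 4.** *Fix a pathway law, a gene $g\in\mathcal P$, and $p\in(0,1)$. Put $\pi=\Pr[x_g=1\mid x_{\mathcal P\setminus g}]$ and $\chi=\mathbf E(\pi-p)^2/(p(1-p))$. Consider the $M=n-k+1$ instances obtained by fixing $\mathcal P\setminus g$, placing $g$ at any other position, and giving all passengers probability $p$. An algorithm with error at most $\delta$ on each of them needs*
$$m\ge\frac{\ln(n/(10\delta))}{3\chi}.$$

**Proof.** Let $P_1,\dots,P_M$ be the laws of one sample. Let $Q$ be the law in which $g$ is also replaced by a passenger. Then $\mathbf E_Q(P_i/Q)^2=1+\chi$. Under $Q^m$, one of the $M$ answers has probability at most $1/M$. Cauchy–Schwarz for that answer gives
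$$(1+\chi)^m\ge M(1-\delta)^2.$$

For probability vectors $\kappa$ and $\nu>0$, Hölder's inequality gives $(\sum\sqrt{\kappa\nu})^2\ge1/\sum(\kappa^2/\nu)$. Apply this to $\mathrm{Ber}(\pi)$ and $\mathrm{Ber}(p)$, and average over $x_{\mathcal P\setminus g}$ with Jensen's inequality. The result is $\sum\sqrt{P_1P_2}\ge1/(1+\chi)$. Splitting according to whether the output is the first answer, Cauchy–Schwarz also gives $\sum\sqrt{P_1^mP_2^m}\le2\sqrt\delta$. Hence
$$(1+\chi)^{2m}\ge1/(4\delta).$$
Multiplying the two displays yields $e^{3m\chi}\ge n/(10\delta)$. ■

For $0\le d\le1-f$, define a pathway law $\mu_d$ as follows. With probability $f-\eta$, one uniformly chosen gene of $\mathcal P\setminus g$ is mutated, and otherwise none is. Let $Y=N_{\mathcal P\setminus g}$. The gene $g$ depends only on $Y$, with
$$\Pr[x_g=1,Y=1]=d,\qquad\Pr[x_g=1,Y=0]=d+\eta.$$
Then $\phi(\mathcal P)=f$. Deleting $g$ lowers $\phi$ by $\eta$, and deleting another gene lowers it by $(f-\eta-2d)/(k-1)$. So $\mu_d$ satisfies the margin condition whenever $f-2d\ge k\eta$.

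**Theorem 4.** *(a) If $f\le3/4$, $k\eta\le1/4$ and $p^*\le1/4$, then $m^*=\Omega(m_1/\gamma)$.*

*(b) For every pathway law of the driver model with $\alpha<1$, there is a passenger probability for which locating the pathway requires $\Omega\big((1-\alpha)\ln(n/\delta)/(\alpha\alpha^*)\big)$ samples.*

**Proof.** (a) Take $p=\max\{p^*,\eta/(4\gamma)\}\le1/4$ and the law $\mu_d$ with $d=p(1-f)\le1/8$. These instances belong to $\mathcal M$, and (3) gives $p\gamma\le\varepsilon/2$. A direct calculation shows
$$\chi=\frac{p(2\gamma-\eta)^2}{(1-p)(f-\eta)}+\frac{(1-p)\eta^2}{p(1-f+\eta)}\le\frac{32}3p\gamma^2+16\gamma\eta\le22\,\varepsilon\gamma.$$
Apply Lemma 4.

(b) Take $g$ with $\alpha_g=\alpha^*$, and $p=\Pr[x_g=1]\ge\alpha_g$. Let $Y$ indicate that the driver lies in $\mathcal P\setminus g$. Given $Y$, the variable $x_g$ is independent of $x_{\mathcal P\setminus g}$, so $\chi\le\operatorname{Corr}(x_g,Y)^2$. We have $\operatorname{Cov}(x_g,Y)=-(1-p_g)\alpha_g(\alpha-\alpha_g)$ and $1-p=(1-p_g)(1-\alpha_g)$. Therefore
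$$\chi\le\frac{\alpha_g(\alpha-\alpha_g)}{(1-\alpha_g)(1-\alpha+\alpha_g)}\le\frac{\alpha\alpha^*}{1-\alpha},$$
and Lemma 4 applies again. ■

The second argument hides $k-1$ rare genes, and it remains effective up to $f=1$.

**Theorem 5.** *Let $p=\max\{p^*,\eta\}$. For all parameters allowed by Definition 1,*
$$m^*=\Omega\big(\min\{\ln(n/\delta)/p,\ m_2\}\big).$$
*The bound holds already for strictly exclusive pathways with $f^*=\eta$.*

**Proof.** Take a strictly exclusive pathway with one known gene of frequency $f-(k-1)\eta\ge\eta$, and $k-1$ *rare* genes of frequency $\eta$ at uniformly random positions. Give all passengers probability $p\le1/2$. Put $\ell=\ln(e/\beta)\ge1$, and suppose an algorithm has error at most $\delta$.

*Information bound.* Let $Q$ keep the marginal of the known gene and make all other genes independent with probability $p$. The known gene is unmutated with probability at least $\beta/2$. So the likelihood ratio of one sample against $Q$ is at most $(2/\beta)(1-p)^{-(k-1)}$ if a rare gene is mutated, and at most $(1-p)^{-(k-1)}$ otherwise. Each of the $M=\binom{n-1}{k-1}\ge3$ laws $P_i$ therefore satisfies
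$$\mathrm{KL}(P_i\|Q)\le(k-1)(\eta\ell+2p).$$
Fano's inequality (Cover and Thomas, 2006) gives $(1-\delta)\ln M-\ln2\le m\max_i\mathrm{KL}(P_i\|Q)$. The left side is at least $\frac13\ln M\ge\frac13(k-1)\ln(n/k)$. Hence
$$m\ge\frac{\ln(n/k)}{9\max\{\eta\ell,p\}}.\tag{4}$$

*Unseen genes.* Suppose some rare gene and some passenger are both unmutated in all samples. Exchanging their roles preserves the likelihood, so conditionally on this event the algorithm errs with probability at least $1/2$.

The numbers of unseen rare genes and of unseen passengers are independent. Their means satisfy $\nu_1\ge\frac k2e^{-2\eta m}$ and $\nu_2\ge\frac n2e^{-2pm}$. Each number is a sum of indicators with nonpositive covariances, so by the second moment inequality it is positive with probability at least $\nu_i/(1+\nu_i)$. Thus
$$\min\{1,\nu_1\}\min\{1,\nu_2\}\le8\delta,$$
and one of the $\nu_i$ is at most $\sqrt{8\delta}$. Since $\sqrt{32\delta}\le\delta^{1/10}$,
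$$m\ge\frac1{20}\min\left\{\frac{\ln(k/\delta)}\eta,\ \frac{\ln(n/\delta)}p\right\}.$$

If the minimum is the second term, we are done. Otherwise $m\ge\ln(k/\delta)/(20\eta)$, and we add this inequality to (4). If $\eta\ell\le p$, the sum gives $m=\Omega(\ln(n/\delta)/p)$, because $\eta\le p$. If $\eta\ell>p$, it gives $m=\Omega(m_2)$, because $\ell\ge1$. ■

Together, these bounds give the main result.

**Theorem 6.** *For all parameters allowed by Definition 1, $m^*=O(\min\{m_1,m_2\}/\gamma)$. If $f\ge3/4$, or if $k\eta\le1/4$ and $p^*\le1/4$, then*
$$m^*=\Theta\left(\frac{\min\{m_1,m_2\}}{f-1/2}\right),$$
*with absolute constants. For each fixed $f\in(1/2,1)$, and all allowed values of the other parameters, $m^*=\Theta(\ln(n/\delta)/\varepsilon)$ with constants depending only on $f$.*

**Proof.** Corollary 1 gives $m^*=O(m_1/\gamma)$. If $\beta>1/100$, then $m_2\ge m_1/6$. Otherwise Theorem 3 gives $m^*=O(m_2)$. This proves the upper bound.

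By (3), $\max\{p^*,\eta\}\le\varepsilon/(2\gamma)$. So Theorem 5 gives $m^*=\Omega(\min\{\gamma m_1,m_2\})$, which is the required lower bound when $f\ge3/4$. Theorem 4(a) covers the other case.

For fixed $f<1$ we have $\beta\ge1-f$, so $m_2=\Omega(m_1)$. The last claim then follows from Corollary 1 and Theorem 5. ■

### 2.4. Exact thresholds

Let $n\to\infty$. We call $m_0$ the *threshold* of a family of instances if the following holds for every fixed $\xi\in(0,1)$. With at least $(1+\xi)m_0$ samples, some algorithm has worst-case error tending to 0. With at most $(1-\xi)m_0$ samples, every algorithm has worst-case error tending to 1. Since samples can be discarded, it suffices to consider $m\sim(1\pm\xi)m_0$.

We use the argument of Verdú and Han (1994). Let $P_1,\dots,P_M$ be instances with distinct pathways, and let $\Lambda_i$ be the log-likelihood ratio of $P_i^m$ against a reference law $Q^m$. The probability of success under $P_i$ is at most $P_i^m[\Lambda_i>T]+e^TQ^m[\text{output }i]$. So the average probability of success is at most
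$$\max_iP_i^m[\Lambda_i>T]+e^T/M.\tag{5}$$

**Theorem 7.** *Fix $f\in(1/2,1)$, and let $k,\eta,p^*$ vary so that $k=n^{o(1)}$ and $k\varepsilon\to0$. Put*
$$s_0=\ln\frac f{1-f},\qquad q(s)=1-(1-f)e^s-fe^{-s},\qquad\Gamma=\max_{0\le s\le s_0}\{s\eta+p^*q(s)\}.$$
*The threshold of $\mathcal M$ is $\ln n/\Gamma$. If $p^*\le\eta/(2f-1)$, then $\Gamma=\eta s_0$.*

**Proof.** Constants in this proof may depend on $f$. The function $q$ is strictly concave, vanishes at $0$ and $s_0$, is largest at $s_0/2$, and has $q'(s_0)=-(2f-1)$. This proves the last claim. It also shows that $\Gamma=\Theta(\eta+p^*)=\Theta(\varepsilon)$, and that the maximizer $s^*$ lies in $[s_0/2,s_0]$.

*Upper bound.* Choose $\zeta>0$ with $(1-2\zeta)(1+\xi)>1$, and then a sufficiently small constant $\kappa>0$. Run Algorithm 2 with
$$y_0=f-\kappa,\qquad t=(1-\zeta)s^*,\qquad s=t+\kappa,\qquad\tau=t\eta-\kappa\varepsilon.$$
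Since $k\varepsilon\to0$, we have $m/(k\ln n)\to\infty$. By Hoeffding's inequality, with probability tending to 1, all sets of size $k$ satisfy $|\hat\phi(C)-\phi(C)|\le\kappa$. Then $\mathcal P$ meets the first condition, and every set with $\phi(C)<y:=f-2\kappa$ is rejected.

For $g\in\mathcal P$, the variable $s\mathbf 1_{A_g}-t\mathbf 1_{D_g}$ is bounded, has variance $O(a_g)$, and has mean at least $\tau+\kappa(a_g+\varepsilon)$. By Bernstein's inequality, its empirical mean is below $\tau$ with probability $e^{-\Omega(\kappa^2m\varepsilon)}=n^{-\Omega(\kappa^2)}$. As $k=n^{o(1)}$, the pathway is accepted with probability tending to 1.

Now let $\phi(C)\ge y$, $J=C\setminus\mathcal P$, $|J|=j\ge1$ and $\lambda=\sum_{g\in J}p_g\ge jp^*$. Since $\Pr[N_J\le1]\ge y$ and $\phi(J)\le1/2$,
$$\phi(J)\ge\lambda\Pr[N_J=0]\ge\lambda\max\{1-\lambda,\ y-1/2\}.$$
For large $n$ this is at least $(1-\kappa)jp^*$: use the first term if $\lambda\le\kappa$, and otherwise use the second term and $kp^*\to0$.

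By concavity, $t\eta+p^*q(t)\ge(1-\zeta)\Gamma$. Also $q(t)$ is at least a positive constant depending only on $f$ and $\zeta$. So the square bracket in Lemma 3 is at least
$$j\big[t\eta-\kappa\varepsilon+(1-\kappa)p^*(q(t)-O(\kappa))\big]\ge j(1-2\zeta)\Gamma.$$
The union bound $\sum_{j\ge1}(kn)^je^{-mj(1-2\zeta)\Gamma}$ tends to 0.

*Lower bound.* Put $p=\max\{p^*,\eta/(2f-1)\}=\Theta(\varepsilon)$. The optimality of $s^*$ gives $\eta=-pq'(s^*)$ and $\Gamma=s^*\eta+pq(s^*)$. Take $\mu_d$ with $d=pfe^{-s^*}$, so that $d+\eta=p(1-f)e^{s^*}$. Use the instances and the reference law from Lemma 4. These instances lie in $\mathcal M$ for large $n$.

The log-likelihood ratio of one sample is $s^*+o(1)$ with probability $d+\eta$, and $-s^*+o(1)$ with probability $d$. Otherwise it is $p-\pi+O(p^2)$. Its second moment is $O(p)$, and its mean is
$$s^*\eta+p-(2d+\eta)+o(p)=(1+o(1))\Gamma.$$
Thus $\Lambda_i$ has mean $(1-\xi+o(1))\ln n$ and variance $O(\ln n)$. Apply Chebyshev's inequality and (5), with $T=(1-\xi/2)\ln n$ and $M=n-k+1$. ■

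We next treat fixed $k$ and fixed probabilities, the regime of the lower bound of Vandin et al. (2016). Fix a closed interval $I\subseteq[0,1]$ that meets $(0,1)$. For a law $\nu$ on $\{0,1\}^C$, let
$$\Gamma(\nu)=\min_{\emptyset\ne J\subseteq C}\ \min_{p\in I^J}\ \frac1{|J|}\,\mathrm{KL}\Big(\nu\,\Big\|\,\nu_{C\setminus J}\otimes\bigotimes_{g\in J}\mathrm{Ber}(p_g)\Big).$$
The minimum over subsets parallels the formulas for support recovery with a known channel (Scarlett and Cevher, 2017).

**Theorem 8.** *Fix $k$ and any pathway law $\mu$. Consider all placements of the pathway and all passenger probabilities in $I$. If $\Gamma(\mu)>0$, the threshold is $\ln n/\Gamma(\mu)$, and it is attained by an algorithm that knows only $k$ and $I$. If $\Gamma(\mu)=0$, no sample size suffices.*

**Proof.** *Upper bound.* Return the set $C$ of size $k$ whose empirical law $\hat\nu_C$ maximizes $\Gamma$. After minimizing over $p$, each divergence in the definition is a linear combination of entropies plus $\sum_{g\in J}\min_{p\in I}\mathrm{KL}(\nu_g\|\mathrm{Ber}(p))$. So $\Gamma$ is continuous. By the law of large numbers, $m\Gamma(\hat\nu_{\mathcal P})>(1+\xi/2)\ln n$ with probability tending to 1.

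Let $C$ have $j\ge1$ passengers and true law $\nu_C$. Taking $J=C\setminus\mathcal P$, the chain rule gives $j\Gamma(\hat\nu_C)\le\mathrm{KL}(\hat\nu_C\|\nu_C)$. The method of types (Cover and Thomas, 2006) gives $\Pr[\mathrm{KL}(\hat\nu_C\|\nu_C)\ge v]\le(m+1)^{2^k}e^{-mv}$. So the probability that some wrong set has $m\Gamma(\hat\nu_C)\ge(1+\xi/2)\ln n$ is at most
$$(m+1)^{2^k}\sum_{j=1}^k(kn)^jn^{-j(1+\xi/2)}=o(1).$$

*Lower bound.* Let $J$ and $p$ attain $\Gamma(\mu)$. Fix the positions of $\mathcal P\setminus J$, and divide the other positions into $|J|$ groups of nearly equal size, indexed by $g\in J$. Place $g$ anywhere in its group, and give the passengers of that group probability $p_g$. This defines $M=n^{|J|-o(1)}$ instances. Let $Q$ be the law in which every position of every group holds a passenger.

If $\Gamma(\mu)=0$, all these instances have law $Q$ and cannot be distinguished. Otherwise $\Lambda_i/m\to|J|\Gamma(\mu)$ in probability. Apply (5) with $T=(1-\xi/2)|J|\ln n$. ■

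### 2.5. A polynomial time algorithm

In the driver model, the covariance algorithm of Vandin et al. (2016, Theorem 7) uses a number of samples of order $k\ln(n/k)/(\alpha\alpha^*)$. We improve on it by finding the frequent genes first and testing the other genes against their union.

For two binary variables with joint probabilities $\pi_{ij}$, let $T=\sqrt{\pi_{10}\pi_{01}}-\sqrt{\pi_{00}\pi_{11}}$. This is zero for independent variables. Let $m$ be even and put $r=\sqrt{2L/m}$. A pair of variables is *flagged* if $\hat T>3r$.

> **Algorithm 3.** On the first half of the samples, test all pairs $(x_g,x_h)$, and let $S$ be the set of genes in flagged pairs. On the second half, test $(x_g,\mathbf 1[N_S\ge1])$ for each $g\notin S$. Return $S$ together with the genes flagged in this second step.

**Theorem 9.** *Algorithm 3 runs in time $O(mn^2)$. In the driver model it returns $\mathcal P$ with probability at least $1-\delta$ when*
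$$m\ge4\cdot10^4\,L\,\max\left\{\frac{k^2}{\alpha^2},\frac1{\alpha\alpha^*}\right\}.$$

**Proof.** At most $n^2$ tables are examined, and $S$ is independent of the second half of the data. By Lemma 1, every cell of every table has deviation at most $r^2$, except with probability $8n^2e^{-L}\le\delta$. In that case $|\hat T-T|\le2\sqrt2\,r$ in every test, so no passenger is returned.

For $g\in\mathcal P$ and $F\subseteq\mathcal P\setminus g$, the table of $(x_g,\mathbf 1[N_F\ge1])$ satisfies
$$\pi_{10}\pi_{01}-\pi_{00}\pi_{11}=\alpha_g\alpha_F\prod_{h\in F\cup\{g\}}(1-p_h)\ge\frac{\alpha_g\alpha_F}4,\qquad\pi_{10}\pi_{01}\le4\alpha_g\alpha_F.$$
Hence $T\ge\sqrt{\alpha_g\alpha_F}/16$, and a tested pair is flagged whenever $\alpha_g\alpha_F\ge10^4r^2$. By assumption, $10^4r^2\le\frac12\min\{\alpha^2/k^2,\alpha\alpha^*\}$.

Call $g$ *heavy* if $\alpha_g\ge\alpha/(2k)$. The heavy genes have total driver probability at least $\alpha/2$. Let $h$ maximize $\alpha_h$, so that $\alpha_h\ge\alpha/k$. If there is another heavy gene, then every other heavy gene is flagged with $h$. If there is none, then $\alpha_h\ge\alpha/2$ and every other pathway gene is flagged with $h$. In both cases $\alpha_S\ge\alpha/2$, so the second step flags all remaining pathway genes. ■

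For $k\le\sqrt n$ and fixed $\delta$, this saves a factor of order $\min\{k,\alpha/(k\alpha^*)\}\ge1$. By Theorem 4(b), it is optimal among all algorithms when $\alpha^*\le\alpha/k^2$ and $\alpha$ is bounded away from 1.

The term $k^2/\alpha^2$ reflects a limit of low-degree polynomial statistics. We show this with the standard overlap calculation (Kunisky et al., 2019).

**Proposition 1.** *Let $k^2\le n$ and $p=\alpha/k$. Under $P$, let $\mathcal P$ be a uniformly placed, strictly exclusive pathway, with all $n$ genes of frequency $p$. Under $Q$, let all genes be independent with frequency $p$. If $\theta=200\,mD\alpha^2/k^2<1$, then every polynomial $F$ of degree at most $D$ in the data satisfies*
$$(\mathbf E_PF-\mathbf E_QF)^2\le\frac\theta{1-\theta}\operatorname{Var}_QF.$$

**Proof.** Products of the standardized entries $(x_g-p)/\sqrt{p(1-p)}$ form an orthonormal basis under $Q$. By Cauchy–Schwarz, it suffices to bound the sum of the squared $P$-means of the nonconstant basis elements of degree at most $D$.

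Put $v=p/(1-p)\le2\alpha/k$. Given $\mathcal P$, the product over a set $S$ of genes in one sample has mean $(1-|S|)(-\sqrt v)^{|S|}$ if $S\subseteq\mathcal P$, and mean 0 otherwise. A basis element with nonzero mean thus involves at most $D/2$ samples. Let $R$ be the overlap of two independent pathways. The sum is at most $\sum_{1\le t\le D/2}\binom mt\mathbf E K^t$, where
$$K=\sum_{s\ge2}\binom Rs(s-1)^2v^s\le(Rv)^2e^{Rv}\le30\alpha^2R^2/k^2.$$
The factorial moments of $R$ are at most 1, since $k^2\le n$. Hence $\mathbf ER^{2t}$ is at most the number of partitions of a set of size $2t$, which is at most $(2t)^{2t}$. The $t$-th term is therefore at most $(120e\,mt\alpha^2/k^2)^t\le\theta^t$. ■

This is evidence for a computational barrier, but it is not a lower bound for all polynomial time algorithms.

## 3. RESULTS

We evaluate the bounds for parameters considered by Vandin et al. (2016): $n=20000$, $k=10$, $f=0.95$, and $f^*=p^*=0.01$, with margin $\eta=f^*$. Then $\varepsilon=0.0188$, and (1) exceeds $900{,}000$ samples. We show that **4000 samples suffice** for error at most $0.01$ on all of $\mathcal M$.

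Run Algorithm 2 with $m=4000$, $y_0=0.93$, $s=\ln3$, $t=\ln2$ and $m\tau=\ln10^8$. There are four ways to fail.

1. A wrong set with $\phi(C)\ge0.8$ is accepted. For $y=0.8$ we have $1-(1-y)e^s-ye^{-t}=0$. By Lemma 3, the total probability is at most $\sum_{j\ge1}(kn/10^8)^j<0.0021$.
2. A set with $\phi(C)<0.8$ is accepted. By Hoeffding's inequality, the total probability is at most $\binom nke^{-2m(0.13)^2}<e^{-50}$.
3. The pathway has $\hat\phi(\mathcal P)<0.93$. By the Chernoff bound, this has probability below $e^{-10}$.
4. A pathway gene fails its test. The variable $W=s\mathbf 1_{A_g}-t\mathbf 1_{D_g}$ has $\mathbf Ee^{-W/2}\le1-0.42(a_g-d_g)\le1-0.0042$. By Markov's inequality, the total probability is at most $10\cdot10^4e^{-16.8}<0.0051$.

These probabilities sum to less than $0.01$.

## 4. CONCLUSION

We have determined how the number of samples needed to identify a mutually exclusive pathway depends on its size, margin, and exclusivity, and on the passenger probabilities. For fixed $f\in(1/2,1)$, the cost is $\Theta(\ln(n/\delta)/\varepsilon)$, with no separate factor for the number of genes in the pathway. In the example of section 3, the sufficient sample size falls by a factor of more than 200.

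Three questions remain open. The first is the rate as $f\to1/2$ when $k\eta>1/4$ or $p^*>1/4$. The second is the leading constant when $k$ is a power of $n$. The third is the number of samples that efficient algorithms need on the whole class $\mathcal M$. For applications, it would also be useful to allow several pathways, and passenger probabilities that vary between tumors.
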